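# Choice Prediction With the Cross Moment Model Is Hard to Approximate on Networks With Uncorrelated Link Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**—The cross moment model (CMM) of Mishra, Natarajan, Tao, and Teo obtains choice probabilities from a semidefinite program whose size is polynomial in the number of alternatives. We show that this tractability does not extend to route choice when the input is the network rather than the list of its routes. For every fixed $\varepsilon>0$, it is NP-hard to estimate the CMM probability of a given route within additive error $1/2-\varepsilon$. Unless NP = RP, no polynomial-time algorithm samples routes within total variation distance $1-\varepsilon$ of CMM. Both constants are optimal. Both results hold for acyclic networks of bounded degree whose link costs are uncorrelated, with mean one and variance one.

The expected utility behaves differently. Its excess over the best mean route utility is NP-hard to approximate within a factor $1+10^{-6}$. However, on every acyclic network with uncorrelated links, a semidefinite program of quasi-polynomial size approximates this excess within a factor $2$. If the mean link utilities are nonnegative, it approximates the expected utility itself within $\sqrt2$.

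**Index Terms**—Cross moment model (CMM), hardness of approximation, route choice, semidefinite optimization.

## I. INTRODUCTION

Consider a traveler who goes from an origin $O$ to a destination $D$ in a directed acyclic network. Each link has a random utility, the negative of its cost, and the traveler takes the route with the largest total utility. Even when the links are uncorrelated, routes that share links have correlated utilities. The number of routes can be exponential in the size of the network, so a researcher would like to predict the choice without listing them.

The multinomial logit model permits this, through the recursion of Dial [1], but it ignores the correlation between overlapping routes. The multinomial probit (MNP) model of Daganzo and Sheffi [2] captures the correlation by using independent normal link costs. Its probabilities have no closed form, but one shortest path computation produces one sample of the chosen route. Thus $O(\varepsilon^{-2})$ such computations estimate any given choice probability within $\varepsilon$, with constant confidence.

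Mishra et al. [3] proposed the cross moment model (CMM) as a way to capture correlation without simulation. Among all utility distributions with a given mean and covariance, CMM selects one that maximizes the expected maximum utility. The choice probabilities then solve a semidefinite program (SDP) with one block per alternative. On networks with three and four routes, their predictions were close to those of MNP [3, Example 2]. Ahipaşaoğlu et al. subsequently built a traffic equilibrium model on CMM [4] and gave a first-order method for many alternatives [5]. These methods work with an explicit list of alternatives.

It is natural to hope that this list can be avoided. If only the link means and variances are prescribed, the corresponding moment bound is computable in time polynomial in the network (Bertsimas et al. [6]). Padmanabhan et al. [7] obtain polynomial-size SDPs for project networks when certain blocks of the covariance matrix are also prescribed.

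In this paper, we show that CMM admits no such extension, even approximately. Call an acyclic network a *unit network* if its link costs are uncorrelated and all have mean one and variance one. Such an instance is just a graph. From a Boolean formula, we construct a unit network with a direct link from $O$ to $D$. If the formula is unsatisfiable, CMM sends almost every traveler along that link. If it is satisfiable, CMM sends almost every traveler along a route that spells out a satisfying assignment. This gives optimal lower bounds for estimating and sampling the choice. We also bound, from both sides, how well the expected utility can be approximated.

The closest earlier work concerns the exact value of moment bounds. Bertsimas et al. [8] prove NP-hardness for general linear programs. Natarajan and Teo [9] relate the complexity of the bound to the convex hull of the points $(x,xx^T)$, where $x$ ranges over feasible solutions. Completely positive formulations appear in [10] and, for maxima of random quadratics, in [11]. Hardness of an exact value leaves open whether choices can be predicted to useful accuracy, and we know of no published lower bound for that question. Our encoding of a formula by pairs of links adapts the reductions for paths with forbidden pairs [12], [13]. Here no constraints or rewards on pairs can be specified, so the rewards have to arise from the model's own optimal solution.

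Section II formulates CMM on networks and develops a tool for constructing unit networks. Section III builds the hard examples. Section IV treats the expected utility, and Section V concludes.

## II. CROSS MOMENT MODEL ON NETWORKS

Let $\mathcal E$ be the set of links, each lying on some route. We identify a route with its incidence vector $x\in\{0,1\}^{\mathcal E}$. Link $e$ has mean utility $\mu_e$ and standard deviation $\sigma_e$. With $\Lambda=\operatorname{diag}(\sigma_e)$, the route utilities satisfy

$$\mathbb E\,U_x=\mu^Tx,\qquad \operatorname{Cov}(U_x,U_{x'})=x^T\Lambda^2x'.\tag{1}$$

A unit network has $\mu=-\mathbf 1$ and $\Lambda=I$. CMM solves

$$Z(\mu,\Lambda)=\max\ \mathbb E\max_x U_x\tag{2}$$

over all joint distributions satisfying (1). As in [3], the support is unrestricted. A *CMM choice distribution* is the law of a utility-maximizing route under an optimal distribution in (2), with ties broken in any way. The probabilities returned by the SDP in [3, Proposition 1] are of this kind.

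For $M\succeq0$, write $\rho(M)=\operatorname{tr}M^{1/2}$. We use the standard identity

$$\rho(M)=\inf_{B\succ0}\tfrac12\operatorname{tr}(B+B^{-1}M).\tag{3}$$

It shows that $\rho$ is monotone and concave, and that $\rho(M)$ is at most the sum of $\rho$ over the diagonal blocks in any partition of $M$. For $M\succ0$ and $M'\succeq0$, it also gives

$$\rho(M)-\rho(M')\ge\tfrac12\operatorname{tr}\big(M^{-1/2}(M-M')\big).\tag{4}$$

Finally, $\rho(RMR^T)\le\rho(M)$ when $\|R\|\le1$, and $M\mapsto M^{-1/2}$ reverses the semidefinite order.

The following representation is known [5], [9]. We include a proof because the covariance in (1) is usually singular.

**Proposition 1:** For a distribution $p$ on routes, let

$$\Phi(p)=\mu^T\mathbb E_p x+\rho\big(\operatorname{Cov}_p(\Lambda x)\big).$$

Then $Z=\max_p\Phi(p)$, and every CMM choice distribution maximizes $\Phi$.

*Proof:* Let $R$ have rows $x^T\Lambda$, and let $R^+$ be its pseudoinverse. If $U$ satisfies (1), then $\zeta=R^+(U-\mathbb EU)$ has mean zero and covariance $R^+R\preceq I$. Moreover, $U_x=\mu^Tx+\zeta^T\Lambda x$ almost surely. Let $x$ be a maximizing route, with law $p$, and put $Y=\Lambda(x-\mathbb Ex)$. Since $2\zeta^TY\le\zeta^TB\zeta+Y^TB^{-1}Y$, identity (3) gives $\mathbb E\max_xU_x\le\Phi(p)$.

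Conversely, draw $x$ from any $p$ and put $C=\operatorname{Cov}(Y)$. Let $\zeta=(C^+)^{1/2}Y+\zeta'$, where $\zeta'$ is an independent centered normal vector with covariance $I-CC^+$. Then $\zeta$ has covariance $I$, so the utilities $U_{x'}=\mu^Tx'+\zeta^T\Lambda x'$ satisfy (1). The route $x$ earns $\Phi(p)$ in expectation. Both claims follow. ∎

### A. Unit Networks From Templates

We describe large unit networks through smaller ones. A *template* is an acyclic network $T$ with $|T|$ links, together with the following data.

- An integer $F\ge1$ gives the total mass of travelers.
- Certain disjoint sets of nodes, excluding $O$ and $D$, are called *cells*. No link joins two different cells, and nodes in cells have in-degree and out-degree at most three.
- Each cell $j$ has three incident *marked* links $a_j,b_j,c_j$.
- Each link has a rational *toll* $d_e\ge0$, which is zero if its head lies in a cell.

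For a positive integer $r$, form a unit network $G_r$ in four steps.

1. Between each link $e$ and its head, insert a chain of $\lceil d_e\sqrt F r^3\rceil$ links.
2. Replace each cell and its incident links by $K=r^4$ replicas, attached to the same outside nodes.
3. Subdivide each replica of a marked link into $r^2$ links.
4. Wherever more than three links enter or leave a node, merge or split them through a balanced binary tree.

The network $G_r$ is acyclic, with in-degrees and out-degrees at most three. Each of its routes projects to a route of $T$. A route that visits a cell twice may use different replicas.

Let $p$ be a distribution on the routes of $G_r$. The *mass* of an event is $F$ times its probability. Let $\phi_e$ be the mass of routes whose projection uses $e$. Let $y_{j\kappa}\in\{0,1\}^3$ record which marked links are used in replica $\kappa$ of cell $j$. Define

$$M_j=F\sum_{\kappa=1}^K\mathbb E_p\,y_{j\kappa}y_{j\kappa}^T,\qquad V(p)=\sum_j\rho(M_j)-\sum_e d_e\phi_e.\tag{5}$$

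The *lift* of a distribution on the routes of $T$ draws a route of $T$ and, independently for each cell, one uniform replica to be used at all visits to that cell. For a lift, $M_j=F\,\mathbb E\,y_jy_j^T$, where $y_j$ records the use of $a_j,b_j,c_j$ in $T$.

**Proposition 2:** There is an absolute constant $c_0$ such that, if $r\ge\sqrt F\max\{c_0|T|^2,\max_e d_e\}$, then

$$\sqrt F\,r^{-3}\Phi(p)\le V(p)+1\quad\text{for every }p,$$

$$\sqrt F\,r^{-3}\Phi(p)\ge V(p)-1\quad\text{for every lift }p.$$

Consequently, every CMM choice distribution $p^*$ of $G_r$ satisfies $V(p^*)\ge V(p)-2$ for every lift $p$.

*Proof:* It suffices to compare $\Phi(p)$ with $r^3V(p)/\sqrt F$ up to an error $O(|T|^2r^2)$, with an absolute implied constant.

Step 4 creates $O(|T|)$ trees, each with at most $|T|K$ leaves. Hence the mean term of $\Phi$, which is minus the expected route length, equals

$$-\frac{r^3}{\sqrt F}\sum_e d_e\phi_e+O(|T|^2r^2).$$

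For the upper bound, replace $\operatorname{Cov}(x)$ by $\mathbb E\,xx^T$ and sum $\rho$ over diagonal blocks. A set of $k$ links of which each route uses at most one gives a diagonal block of trace at most one, so it contributes at most $\sqrt k$. The replicas of an unmarked link therefore contribute at most $r^2$. Summing over its levels, a tree contributes $O(\sqrt{|T|}\,r^2)$. A toll chain has at most $r^4$ links, all used together, and contributes at most $r^2$. By concavity, the marked chains of cell $j$, grouped by replica, contribute

$$r\sum_\kappa\rho\big(\mathbb E\,y_{j\kappa}y_{j\kappa}^T\big)\le r\sqrt K\,\rho(M_j/F)=\frac{r^3}{\sqrt F}\rho(M_j).$$

For the lower bound, sum the coordinates of each marked chain, divide by $r$, and subtract the average over the $K$ replicas. This linear map has norm at most one. Under a lift, its output for cell $j$ is

$$r\,y_j\otimes(\mathbf e_{\kappa_j}-\mathbf 1/K),$$

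where $\mathbf e_{\kappa_j}$ is the unit vector of the chosen replica. Given the route of $T$, these outputs are independent and centered. Their covariance is thus block diagonal, with blocks $r^2(M_j/F)\otimes K^{-1}(I-\mathbf 1\mathbf 1^T/K)$. Block $j$ contributes

$$r\,\frac{K-1}{\sqrt K}\,\rho(M_j/F)\ge\frac{r^3}{\sqrt F}\rho(M_j)-3,$$

because $\rho(M_j/F)\le3$. The last assertion follows from Proposition 1. ∎

We always take $r$ to be the least integer allowed by Proposition 2.

## III. HARD EXAMPLES

The construction has three steps. The first creates a reward for using a pair of links. The second makes the total reward count satisfied clauses. The third lets that reward redirect almost all travelers.

*Example 1: A Cell That Rewards a Pair:* Put masses $16,16,9$ on the patterns $y=(1,0,1)^T,(0,1,1)^T,(0,0,1)^T$. The resulting second moment matrix, its square root, and its inverse square root are

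$$M_0=\begin{pmatrix}16&0&16\\0&16&16\\16&16&41\end{pmatrix},\qquad M_0^{1/2}=\frac19\begin{pmatrix}32&-4&16\\-4&32&16\\16&16&53\end{pmatrix},$$

$$A=M_0^{-1/2}=\frac1{108}\begin{pmatrix}40&13&-16\\13&40&-16\\-16&-16&28\end{pmatrix}.$$

Thus $\rho(M_0)=13$, and (3) gives

$$\rho(M)\le\tfrac{13}2+\tfrac12\operatorname{tr}(AM)\qquad\text{for all }M\succeq0.\tag{6}$$

Now add mass $q\ge0$ on a pattern $y=(a,b,0)^T$ with $a,b\in\{0,1\}$. We have $y^TAy\le1$ and $y^TM_0^{-1}y=\|Ay\|^2\le1$, so $M_0+qyy^T\preceq(1+q)M_0$. By (4),

$$\rho(M_0+qyy^T)\ge13+\frac{q\,y^TAy}{2\sqrt{1+q}}\ge13+q\,\frac{40(a+b)+26ab}{216}-\frac{q^2}4.\tag{7}$$

Tolls will cancel the term $40(a+b)$. What remains is the reward $26ab$ for using both links.

*Example 2: A Network for a Formula:* Take a formula in conjunctive normal form with $m\ge2$ clauses and $n\le3m$ literal occurrences, and fix a rational threshold $\tau\ge0$. Build a *spine* by joining the following parts in series.

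1. An *entry link* has toll $8/216$.
2. Each variable has a stage with two parallel branches, one per literal. A branch consists of a toll-free link followed by one *slot* for each occurrence of that literal.
3. A *bridge* link has toll $26\tau/216$.
4. Each clause has a stage of parallel slots, one for each occurrence in the clause.

A slot is a pair of nodes $(u,v)$ that we now connect. Add two nodes $s,t$, and a cell $\{\alpha_j,\beta_j,\gamma_j\}$ for each occurrence $j$. If $(u,v)$ is the slot of $j$ in its variable stage, add these links.

| Link | From | To | $216\times$ toll |
|---|---|---|---|
| $a_j^\circ$ | $s$ | $u$ | 8 |
| $a_j$ (marked) | $u$ | $\alpha_j$ | 0 |
| $a_j'$ | $\alpha_j$ | $\gamma_j$ | 0 |
| $a_j''$ | $\alpha_j$ | $v$ | 40 |
| $c_j'$ | $s$ | $\gamma_j$ | 0 |
| $c_j$ (marked) | $\gamma_j$ | $t$ | 28 |

Define $b_j^\circ,b_j,b_j',b_j''$ in the same way, using $\beta_j$ and the slot of $j$ in its clause stage. Call the result $H$. We use $H$ inside templates in which routes enter it only at $s$ or the first spine node, leave it only at $t$ or the last spine node, and never return.

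For a route $x$, let $\nu(x)$ count the occurrences $j$ for which its projection uses both $a_j''$ and $b_j''$. The route visits at most one branch per variable, so it defines a partial assignment. It also uses at most one slot per clause. Hence its assignment satisfies at least $\nu(x)$ clauses. Conversely, if the formula is satisfiable, some path along the whole spine has $\nu=m$.

Let $x_{\rm br}$ and $x_{\rm end}$ indicate that the route crosses the bridge and that it reaches the last spine node. Note that $\nu(x)=0$ when $x_{\rm br}=0$. Define the *score*

$$\pi(x)=\tfrac{13}{108}\big(\nu(x)-\tau x_{\rm br}\big)-\tfrac1{27}x_{\rm end}.$$

The *background load* puts masses $16,16,9$ on the paths

$$a_j^\circ a_ja_j'c_j,\qquad b_j^\circ b_jb_j'c_j,\qquad c_j'c_j$$

for every $j$. Its total mass is $41n$. Let $V_H$ be the part of (5) coming from the cells and links of $H$, and put $V_0=13n/2$.

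**Proposition 3:**

(a) Every distribution $p$ satisfies $V_H(p)\le V_0+F\,\mathbb E_p\pi(x)$.

(b) Suppose that $p$ is the lift of a distribution whose load on $H$ is the background plus mass $q\ge0$ on a path $x$ along the whole spine. Then $V_H(p)\ge V_0+q\pi(x)-mq^2$.

*Proof:* (a) Fix a route and a replica, and let the link names denote indicators. Then $a=a'+a''$, $b=b'+b''$, and $c=a'+b'+c'\le1$. It follows that

$$ab=a''b''+a''b'+a'b'',\qquad (a+b)c\ge a'+b'+a''b'+a'b''.$$

For $y=(a,b,c)^T$, we obtain

$$\begin{aligned}108\,y^TAy&=40(a+b)+28c+26ab-32(a+b)c\\&\le40(a''+b'')+28c+8(a'+b')+26a''b''.\end{aligned}$$

Divide by $216$, sum over cells and replicas, and subtract the tolls that the route pays in $H$. The first two terms cancel the tolls on $a_j'',b_j'',c_j$. A route that meets the spine pays $8/216$ once to enter it, and leaves by some $a_j'$ or $b_j'$ unless $x_{\rm end}=1$. The third term minus this toll is therefore $-x_{\rm end}/27$. The products $a''b''$ sum to at most $\nu(x)$. Including the bridge toll, the total is at most $\pi(x)$. Taking expectations and applying (6) to each cell proves (a).

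(b) In each cell the background gives the matrix $M_0$ and pays tolls $(32\cdot8+41\cdot28)/216=13/2$. Apply (7) to each cell, subtract the tolls on $x$, and use $n/4\le m$. ∎

*Example 3: Redirecting Almost All Travelers:* Proposition 3(b) guarantees a gain only for a small mass $q$. We therefore use many copies of $H$. The same background travelers pass through every copy in series, while the remaining travelers are divided among the spines.

**Proposition 4:** Given a 3-CNF formula and a rational $\varepsilon\in(0,1/2)$, one can construct, in time polynomial in the input size and $1/\varepsilon$, a unit network with in-degrees and out-degrees at most three and a direct link from $O$ to $D$, such that the following hold for every CMM choice distribution.

(a) If the formula is unsatisfiable, the direct link is chosen with probability at least $1-\varepsilon$.

(b) If it is satisfiable, then with probability at least $1-\varepsilon$ the chosen route is not the direct link, and a satisfying assignment can be read from it in polynomial time.

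*Proof:* Set

$$\tau=m-1,\qquad F=\lceil(82n+72)/\varepsilon\rceil,\qquad N=mF^2.$$

The template has $N$ copies of $H$, with terminals $s_k,t_k$, and four more nodes $O,O',D',D$. Add a link $O\to O'$ with toll $1/24$, and the toll-free links

$$O\to D,\quad O'\to s_1,\quad t_k\to s_{k+1}\ (k<N),\quad t_N\to D',\quad D'\to D.$$

Also join $O'$ to the first node of every spine, and the last node of every spine to $D'$, without tolls. The template and $G_r$ can be constructed in polynomial time.

Call a route *successful* if $\nu=m$ in some copy. Its partial assignment in that copy satisfies every clause. Such a route uses a link $b_j''$ in the last clause stage, so it reaches the end of that spine and goes to $D'$. It therefore succeeds in exactly one copy, where its score is $13/108-1/27=1/12$. In any copy where a route does not succeed, its score is at most zero.

Let $p^*$ be a CMM choice distribution. Let $\psi$ be the mass of successful routes and $\phi$ the mass on $O\to O'$. Then $\psi\le\phi$, and the direct link has mass $F-\phi$. Proposition 3(a) gives

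$$V(p^*)\le NV_0+\frac{\psi}{12}-\frac{\phi}{24}.\tag{8}$$

(a) Here $\psi=0$. For comparison, send mass $41n$ through all the copies in series, following the same background path in each. Send the remaining mass along the direct link. The lift has $V\ge NV_0-41n/24$. Proposition 2 and (8) give

$$\phi\le41n+48\le\varepsilon F.$$

(b) Keep the same background, but divide the remaining mass $F-41n$ equally among the $N$ spines, along paths with $\nu=m$. By Proposition 3(b), the lift has

$$V\ge NV_0+\frac{F-41n}{12}-\frac{mF^2}{N}-\frac F{24}=NV_0+\frac{F-82n}{24}-1.$$

The right side of (8) is at most $NV_0+\psi/24$. Proposition 2 now gives

$$\psi\ge F-82n-72\ge(1-\varepsilon)F.\qquad∎$$

**Corollary 1:** Fix $\varepsilon\in(0,1/2)$, and consider unit networks with in-degrees and out-degrees at most three.

(a) It is NP-hard to estimate the CMM probability of a given route within additive error $1/2-\varepsilon$.

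(b) Unless NP = RP, no randomized polynomial-time algorithm outputs, on every such network, a route whose law is within total variation distance $1-\varepsilon$ of a CMM choice distribution.

Both statements also hold with $\varepsilon=|\mathcal E|^{-c}$ for an absolute constant $c>0$.

*Proof:* Apply Proposition 4 with $\varepsilon/2$. An estimate as in (a) for the direct link exceeds $1/2$ exactly when the formula is unsatisfiable. On a satisfiable formula, a sampler as in (b) returns a successful route with probability at least $\varepsilon/2$. Repeating the sampler and checking the assignments puts 3-SAT in RP.

For the last statement, apply Proposition 4 with $1/(2m)$. The network has at most $m^{1/c}$ links for some absolute $c>0$, so $|\mathcal E|^{-c}\ge1/m$ and the same arguments apply. ∎

The constants cannot be increased: the estimate $1/2$ always has error at most $1/2$, and total variation distance never exceeds $1$.

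## IV. EXPECTED UTILITY PROBLEM

In the design problem of [3, Section IV], the quantity used is the value $Z$. Since $Z$ can have either sign, we measure it from the best mean route utility:

$$\mu^*=\max_x\mu^Tx,\qquad \Gamma=Z-\mu^*\ge0.$$

Thus $\Gamma$ is the predicted gain from choosing a route after seeing the utilities. Approximating it within a factor $\theta$ means returning a number in $[\Gamma,\theta\Gamma]$.

### A. A Constant-Factor Lower Bound

**Proposition 5:** It is NP-hard to approximate $\Gamma$ within a factor $1+10^{-6}$, even on unit networks with in-degrees and out-degrees at most three.

*Proof:* Håstad [14] proved that, for formulas with exactly three literals per clause and every $\delta>0$, it is NP-hard to distinguish satisfiable formulas from those in which at most a fraction $7/8+\delta$ of the clauses can be satisfied. We use the fraction $9/10$. By repeating the formula, assume $m\ge10^6$.

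Use the template of Proposition 4 with $N=1$, $\tau=9m/10$, $F=41n+1$, and no toll on $O\to O'$. Then $V_0=39m/2$ and $\mu^*=-1$.

If at most $9m/10$ clauses can be satisfied, every score is nonpositive. Propositions 1–3 give

$$\sqrt F\,r^{-3}\Gamma\le39m/2+2.$$

If the formula is satisfiable, some spine path has score $13m/1080-1/27\ge m/100$. Use the background, mass $1/200$ on this path, and the direct link for the remainder. This gives

$$\sqrt F\,r^{-3}\Gamma\ge39m/2+m/40000-1.$$

The ratio of the two bounds exceeds $1+10^{-6}$. ∎

### B. A Semidefinite Relaxation

Although the choices are hard to predict, the value can be bounded within a small factor without listing the routes. The relaxation uses local distributions as in Sherali and Adams [15], and recursion on the middle node of a path as in Chekuri and Pál [16].

**Proposition 6:** Consider any acyclic network with uncorrelated link utilities whose routes have at most $L$ links, where $2\le L\le|\mathcal E|$. There is an explicit SDP of size $|\mathcal E|^{O(\log L)}$ whose value $\bar Z$ satisfies

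$$Z(\mu,\Lambda)\le\bar Z\le Z(\mu,\sqrt2\,\Lambda).$$

*Proof:* Subdivide links and append a chain after $D$, giving the added links zero mean and variance, so that the network has layers $0,\dots,2^h$ with $h=\lceil\log_2L\rceil$. This preserves (1) and uses $O(|\mathcal E|^2)$ links. A route now has nodes $v_0,\dots,v_{2^h}$ and links $e_1,\dots,e_{2^h}$.

Repeated bisection of $\{1,\dots,2^h\}$ gives a binary tree of intervals. The *middle node* of a nonsingleton interval $J=\{i+1,\dots,k\}$ is $v_{(i+k)/2}$. Its *context* $z_J$ lists the middle nodes of $J$ and all its ancestors. The context of a singleton $\{i\}$ is that of its parent together with $e_i$. We allow only contexts that occur on routes. There are $|\mathcal E|^{O(h)}$ of them.

The variables are a symmetric matrix $X$ indexed by links and, for each $i$, a probability distribution $\lambda_i$ on the contexts of $\{i\}$. We require that all $\lambda_i$ with $i\in J$ give $z_J$ the same law $\lambda_J$. For a link $e$ at position $i\in J$, define the linear expressions

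$$f_e=\lambda_i(e_i=e),\qquad u_J(z)_e=\sigma_e\,\lambda_i(z_J=z,\ e_i=e).$$

Omitting terms with $\lambda_J(z)=0$, put

$$Q_J=\sum_z\frac{u_J(z)u_J(z)^T}{\lambda_J(z)}.$$

Let $X_J$ be the block of $X$ on the links at positions in $J$. The relaxation is

$$\bar Z=\max\ \mu^Tf+\rho(X-\Lambda ff^T\Lambda)\quad\text{subject to } X_J\succeq Q_J\text{ for all }J,\tag{9}$$

with equality for singletons. For a singleton, $Q_J=\operatorname{diag}(\sigma_e^2f_e)$ is linear. The other constraints are linear matrix inequalities by Schur complements. The objective is handled in the same way, using $\rho(C)=\max\{\operatorname{tr}Y:Y=Y^T,\ Y^2\preceq C\}$. So (9) is an SDP of the stated size.

Given a random route, put $y=\Lambda x$ and $X=\mathbb E\,yy^T$, and use its actual context laws. Then $X_J-Q_J=\mathbb E\operatorname{Cov}(y_J\mid z_J)\succeq0$, with equality for singletons. Proposition 1 gives $Z\le\bar Z$.

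Conversely, take a feasible solution of (9). Draw the root context from its law. Given $z_J$, extend it independently to the two children $J',J''$, using the conditional laws under $\lambda_{J'}$ and $\lambda_{J''}$, and continue recursively. Each node is drawn once, and $e_i$ joins the nodes $v_{i-1},v_i$ fixed by its context. The result is therefore a route $x$, and $z_{\{i\}}$ has law $\lambda_i$.

Put $y=\Lambda x$ and $\widehat X=\mathbb E\,yy^T$. Then $Q_J$ is the second moment of $\mathbb E[y_J\mid z_J]$. By conditional independence, $\widehat X_J-Q_J$ is block diagonal with respect to $J',J''$.

Let $P_J$ be the $J$-block of the parent's matrix $Q$, with $P_J=\Lambda ff^T\Lambda$ at the root. Conditional Jensen's inequality gives $\Delta_J:=Q_J-P_J\succeq0$. Fix $\eta>0$ and set

$$C_J=X_J-P_J,\qquad S_J=\widehat X_J-P_J+\eta I\succ0.$$

We claim that

$$\operatorname{tr}(S_J^{-1/2}C_J)\le2\rho(S_J).\tag{10}$$

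The argument is a tree version of the telescoping trace estimate used for adaptive gradient methods [17]. For a singleton, $S_J=C_J+\eta I$, and (10) is immediate. Otherwise,

$$S_J=\Delta_J+(S_{J'}\oplus S_{J''}),\qquad C_J=\Delta_J+R_J,$$

where $R_J=X_J-Q_J\succeq0$ has diagonal blocks $C_{J'},C_{J''}$. By (4),

$$\operatorname{tr}(S_J^{-1/2}\Delta_J)\le2\big(\rho(S_J)-\rho(S_{J'})-\rho(S_{J''})\big).$$

Since $S_J^{-1/2}\preceq S_{J'}^{-1/2}\oplus S_{J''}^{-1/2}$, induction gives

$$\operatorname{tr}(S_J^{-1/2}R_J)\le2\rho(S_{J'})+2\rho(S_{J''}).$$

Adding these inequalities proves (10).

At the root, take $B=\sqrt2\,S_J^{1/2}$ in (3). Then (10) yields $\rho(C_J)\le\sqrt2\,\rho(S_J)$. Letting $\eta\to0$, the objective in (9) is at most

$$\mu^T\mathbb Ex+\sqrt2\,\rho\big(\operatorname{Cov}(\Lambda x)\big)\le Z(\mu,\sqrt2\,\Lambda).\qquad∎$$

**Corollary 2:** Under the assumptions of Proposition 6, $\Gamma\le\bar Z-\mu^*\le2\Gamma$. If $\mu\ge0$, then also $Z\le\bar Z\le\sqrt2\,Z$.

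*Proof:* Let $p$ attain $Z(\mu,\sqrt2\Lambda)$ in Proposition 1, and put $f=\mathbb E_px$ and $C=\operatorname{Cov}_p(\Lambda x)$. Mix $p$ equally with a route of mean utility $\mu^*$. Under the mixture, the covariance of $\Lambda x$ is at least $C/2$, so

$$\Gamma\ge\tfrac12(\mu^Tf-\mu^*)+\rho(C)/\sqrt2\ge\tfrac12(\bar Z-\mu^*).$$

If $\mu\ge0$, then $\bar Z\le\mu^Tf+\sqrt2\rho(C)\le\sqrt2\,\Phi(p)\le\sqrt2\,Z$. The lower bounds are in Proposition 6. ∎

## V. CONCLUSION

CMM is tractable when the alternatives are listed. When they are the routes of a network, its computational advantage over MNP is reversed in the worst case. MNP can still be simulated, whereas estimating a CMM probability to any fixed nontrivial accuracy is NP-hard, even with uncorrelated links of identical mean and variance. Unless NP = RP, every route choice model that can be sampled in polynomial time is at total variation distance arbitrarily close to one from CMM on some such network.

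These are worst-case statements. They do not cover planar networks, or the variant of CMM in which costs must be nonnegative. For the gain $\Gamma$, we have not determined the best factor between $1+10^{-6}$ and $2$, or whether a constant factor can be reached in polynomial time.
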